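# The Exact Price of Curvature for MDL Codes Using Enlarged Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal codes built from densities outside the target family are analyzed. For a non-exponential family, enlargement by a fiber bundle of local exponential families is known to recover, up to $o(1)$, the regret available for exponential families. We ask whether some enlargement removes the effect of curvature entirely, and we show that none does. Among Bayes mixtures of arbitrary i.i.d. densities, the least worst-case regret exceeds the minimax regret by $\overline{\gamma^2}/(4n)+o(1/n)$, where $\overline{\gamma^2}$ is the Jeffreys average of Efron's squared statistical curvature. This holds for periodic parameters, and for convex parameter sets when the regret and the average carry a smooth weight vanishing near the boundary. The lower bound also holds without the weight. The optimal constant is attained using just one section of the fiber bundle, together with a few densities of negligible weight. The same section gives a two-part code that meets Grünwald's bound without describing a fiber coordinate.

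## I. Introduction

The limit of model enlargement in universal coding is investigated. We wish to encode a string $x^n$ almost as briefly as the best member of a $K$-dimensional family $\mathcal M=\{p_\theta:\theta\in\Theta\}$ would. The excess length, measured in nats, is the regret. The normalized maximum likelihood (NML) code minimizes the worst-case regret [16], and for smooth families the minimax value is [15], [17]

$$
\frac K2\log\frac n{2\pi}+\log\int_\Theta|J(\theta)|^{1/2}d\theta+o(1), \tag{1}
$$

where $J$ is the Fisher information.

Two other codes of minimum description length (MDL) theory start from a weighted collection of i.i.d. densities. A two-part code names one of them, and a Bayes code averages them. For exponential families, modified Jeffreys mixtures attain (1). Grünwald's two-part code [10], with a mesh parameter $a>0$, attains

$$
\frac K2\log n+\log\int_\Theta|J(\theta)|^{1/2}d\theta-K\log a+\frac{Ka^2}{8}+o(1). \tag{2}
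$$

In other families the empirical Fisher information differs from $J$. Takeuchi and Barron [17] tilt each $p_\theta$ by this difference, which attaches a local exponential family to every point of $\mathcal M$. Bayes codes on this fiber bundle attain (1). Miyamoto, Barron and Takeuchi [14] use the same bundle to attain (2), with $2K^2+1$ densities over each quantized parameter.

These results suggest a question. If the enlargement is completely free, does being non-exponential still cost anything? A two-part code is never shorter than the Bayes code with the same densities and weights. Bayes codes therefore measure what an enlargement can offer, apart from quantization loss. Our main result is

$$
\text{least regret of a Bayes code}\;-\;\text{minimax regret}
=\frac{\overline{\gamma^2}}{4n}+o\Bigl(\frac1n\Bigr), \tag{3}
$$

with the treatment of the boundary specified in Section II. The components may be any densities, and they may depend on $n$. Here $\gamma$ is Efron's curvature [7], whose square measures the information lost by the maximum likelihood estimate. By (3), it also gives the exact cost of restricting a code to mixtures.

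To our knowledge, the best previous bounds on the left side of (3) for general families are $o(1)$ from above [17] and zero from below. Expansions of the minimax regret itself to order $1/n$ appear in [6], [13]. Barron, Roos and Watanabe [2] represent NML by signed mixtures when there is a finite-valued sufficient statistic with a spanning property, and raise the question of when positive weights suffice. Equation (3) quantifies what positivity costs.

For the upper bound we apply one tilt of size $1/(2n)$ at each $\theta$. Displacements of order $1/n$ from a model were used for expected loss by Komaki [12] and by Grünwald and Kotłowski [11]. Ours controls every string.

The lower bound must cover all densities at once, with precision $o(1/n)$. We split the string into $k$ blocks and give each block one of $k$ labels. Under any i.i.d. source, the labels are all different with probability at most $k!/k^k$. This fact is familiar from comparisons of i.i.d. and exchangeable laws [5], [18]. Our labels quantize the approximate ancillary statistic of Efron and Hinkley [8], with a correction in the spirit of [4]. We show that the NML distribution exceeds the bound $k!/k^k$ by enough to prove (3).

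## II. Bayes Codes and Statistical Curvature

We treat two kinds of parameter space. In the *convex case*, $\Theta\subset\mathbb R^K$ is compact and convex with nonempty interior $\Theta^\circ$, and $\Omega$ is a compact convex neighborhood of $\Theta$. In the *periodic case*, $\Theta=\Theta^\circ=\Omega$ is a flat torus, and a difference of parameters means a shortest representative.

Densities are taken with respect to a $\sigma$-finite measure $dx$ on $\mathcal X$. We write $q(x^n)=\prod_tq(x_t)$ and $\ell_\theta=\log p_\theta$.

**Assumption 1.** For each $x$, $\ell_\theta(x)$ is finite and smooth in $\theta\in\Omega$. For each $r$, the envelope

$$
M_r(x)=1+\sup_{\theta\in\Omega}\sum_{1\le|\beta|\le r}|\partial^\beta\ell_\theta(x)|
$$

satisfies $\sup_{\theta\in\Omega}\mathrm E_\theta e^{sM_r}<\infty$ for some $s=s_r>0$.

**Assumption 2.** Distinct points of $\Omega$ give distinct distributions, and $J(\theta)$ is positive definite on $\Omega$.

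Put $M=M_6$. Since $p_\theta\le p_{\theta'}e^{|\theta-\theta'|M}$, expectations of polynomials in the derivatives of $\ell$ are smooth and may be differentiated under the integral.

Let $P_n$ denote the average over $x^n$, let $L(\theta)=P_n\ell_\theta$, and let $\hat\theta$ be a measurable maximizer of $L$ over $\Theta$. Following [14], define

$$
\hat J(\theta;x)=-\nabla^2\ell_\theta(x),\qquad
V(\theta;x)=J(\theta)^{-1/2}\hat J(\theta;x)J(\theta)^{-1/2}-I .
$$

Put $T=\operatorname{Tr}V$. The part of $V$ orthogonal to the scores is

$$
V^\perp=V-\sum_{i,j}\mathrm E_\theta[V\,\partial_i\ell_\theta]\,(J^{-1})_{ij}\,\partial_j\ell_\theta .
$$

When $x$ is replaced by a string, each of $\hat J,V,T,V^\perp$ denotes the average over that string. With the Frobenius norm, the squared statistical curvature is

$$
\gamma^2(\theta)=\mathrm E_\theta\|V^\perp(\theta;X)\|^2 .
$$

It does not depend on the parametrization, and for $K=1$ it is Efron's definition.

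For a weight $v\ge0$ on $\Theta$, called a luckiness function in [10], put

$$
F_n(x^n)=v(\hat\theta)\,p_{\hat\theta}(x^n),\qquad S_n(v)=\int F_n\,dx^n .
$$

The weighted worst-case regret of a density $m$ on $\mathcal X^n$ is $\sup\log(F_n/m)$. Its minimum is $\log S_n(v)$. The choice $v\equiv1$ gives the ordinary regret.

A *Bayes code* is $m(x^n)=\int q(x^n)W(dq)$, where $W$ is a prior on any jointly measurable family of densities on $\mathcal X$. Let $\log B_n(v)$ be the infimum of the weighted worst-case regret over Bayes codes. Equivalently, $B_n(v)$ is the infimum of the total mass of positive measures $W$ such that

$$
\int q(x^n)\,W(dq)\ge F_n(x^n)\quad\text{for all }x^n. \tag{4}
$$

We write $d\omega=|J(\theta)|^{1/2}d\theta$ and $\Lambda_n=(n/2\pi)^{K/2}$. Assumptions 1 and 2 are in force throughout.

**Theorem 1.** *Let $v\ge0$ be a nonzero smooth function with compact support in $\Theta^\circ$. In the periodic case this includes $v\equiv1$. Then*

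$$
\lim_{n\to\infty}n\log\frac{B_n(v)}{S_n(v)}=\frac14\,\frac{\int\gamma^2v\,d\omega}{\int v\,d\omega}.
$$

**Theorem 2.** *In the convex case, the ordinary regret satisfies*

$$
\liminf_{n\to\infty}n\log\frac{B_n(1)}{S_n(1)}\ge\frac14\,\frac{\int_\Theta\gamma^2\,d\omega}{\omega(\Theta)}.
$$

*Remark:* The limit in Theorem 1 is zero exactly when, on each component of $\{v>0\}$, the model is part of a $K$-dimensional exponential family. Indeed, $V^\perp=0$ is a linear differential system for $(1,\nabla\ell_\theta(x))$ whose coefficients do not depend on $x$. It makes $\ell_\theta-\ell_{\theta_0}$ an affine function of the statistic $\nabla\ell_{\theta_0}$. The converse is immediate in canonical parameters.

## III. Bayes Codes from a Section of the Fiber Bundle

In this section we prove the upper bound in Theorem 1. The proofs of all lemmas are given in Section VI. The letter $C$ denotes constants that do not depend on $n$ or on the data.

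### A. Typical strings

Define

$$
\Delta(\theta;x^n)=\max_{1\le|\beta|\le5}\ \sup_{\eta\in\Omega}\bigl|P_n\partial^\beta\ell_\eta-\mathrm E_\theta\partial^\beta\ell_\eta\bigr|,
$$

and put $\hat\Delta=\Delta(\hat\theta;x^n)$ and $\hat V=V(\hat\theta;x^n)$. Strings with large $\Delta$ can be covered at negligible cost.

**Lemma 1.** *For every $\delta>0$ there are $\kappa>0$ and densities $r_1,\dots,r_N$ such that, for all $n$, $x^n$ and $\theta\in\Theta$,*

$$
\Delta(\theta;x^n)>\delta\quad\Longrightarrow\quad p_\theta(x^n)\le e^{-\kappa n}\sum_{i=1}^Nr_i(x^n).
$$

*Under each $r_i$, the envelope $M$ has a finite exponential moment.*

**Lemma 2.** *There are $\delta_0,\kappa_0>0$ with the following properties, where $\mathcal G=\{x^n:\hat\Delta\le\delta_0\}$.*

*(a) If $\theta\in\Theta$ and $\Delta(\theta;x^n)\le\delta_0$, then $\kappa_0|\hat\theta-\theta|\le|\nabla L(\theta)|\le\sqrt K\,\Delta(\theta;x^n)$.*

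*(b) On $\mathcal G$ we have $\|\hat V\|\le C\hat\Delta\le1/2$, and $L(\eta)\le L(\hat\theta)-\kappa_0|\eta-\hat\theta|^2$ for all $\eta\in\Theta$.*

*(c) For every closed $\Theta'\subset\Theta$, with $C$ independent of $\Theta'$,*

$$
\limsup_{n\to\infty}\frac1{\Lambda_n}\int_{\{\hat\theta\in\Theta'\}}p_{\hat\theta}(x^n)\,dx^n\le C\operatorname{vol}(\Theta').
$$

### B. Construction of the code

The fiber over $\theta$ in [14] consists of the densities proportional to $p_\theta\exp(\xi\cdot V(\theta;\cdot))$. We use only the point $\xi=I/(2n)$:

$$
q_\theta(x)=p_\theta(x)\exp\Bigl(\frac{T(\theta;x)}{2n}-\psi_n(\theta)\Bigr), \tag{5}
$$

where $\psi_n$ normalizes. Since $\mathrm E_\theta T=0$, we have $z_n(\theta):=e^{n\psi_n(\theta)}=1+O(1/n)$ uniformly. For a bounded, possibly signed function $w$, put

$$
m[w](x^n)=\Lambda_n\int q_\theta(x^n)\,wz_n\,d\omega
=\Lambda_n\int p_\theta(x^n)\,e^{T(\theta;x^n)/2}\,w\,d\omega .
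$$

On $\mathcal G$, define

$$
Q=\tfrac12\bigl(\operatorname{Tr}\hat V-\log\det(I+\hat V)\bigr)=\tfrac14\|\hat V\|^2+O(\|\hat V\|^3). \tag{6}
$$

The determinant comes from Laplace's method and the trace comes from the tilt. The size of the tilt is chosen so that their linear terms cancel, which gives $Q\ge0$.

**Lemma 3.** *For $w\in C_c^\infty(\Theta^\circ)$ there is $R_w\in C_c^\infty(\Theta^\circ)$ such that, uniformly on $\mathcal G$,*

$$
\frac{m[w](x^n)}{p_{\hat\theta}(x^n)}=w(\hat\theta)e^{Q}+\frac{R_w(\hat\theta)}n+O\Bigl(\frac{\hat\Delta}n+n^{-3/2}\Bigr).
$$

*The function $R_w$ vanishes wherever $w$, $\nabla w$ and $\nabla^2w$ all vanish.*

Put $w_n=v-R_v/n$ and $W_n^*=\Lambda_n\int w_nz_n\,d\omega$. Applying Lemma 3 to $v$ and to $R_v$ gives, on $\mathcal G$,

$$
m[w_n]=e^QF_n+p_{\hat\theta}(x^n)\,O\bigl(\hat\Delta/n+n^{-3/2}\bigr). \tag{7}
$$

**Proposition 1.** $B_n(v)\le W_n^*+o(\Lambda_n/n)$.

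*Proof.* Fix $\delta\in(0,\delta_0]$ and a nonnegative $\chi\in C_c^\infty(\Theta^\circ)$ equal to 1 on the support of $v$. Write $w_n=w_n^+-w_n^-$, and consider the positive mixture

$$
m\Bigl[w_n^++\frac{C_1\delta}{n}\chi\Bigr]+\|v\|_\infty e^{-\kappa n}\sum_ir_i(x^n), \tag{8}
$$

where $\kappa$ and the $r_i$ are given by Lemma 1.

If $\hat\Delta>\delta$, the second term dominates $F_n$. If $\hat\Delta\le\delta$ and $v(\hat\theta)>0$, Lemma 3 gives $m[\chi]\ge p_{\hat\theta}(x^n)/2$ for large $n$. By (7) and $Q\ge0$, the first term then dominates $F_n$ for large $n$, with $C_1$ independent of $\delta$. Thus (8) satisfies (4). Its mass is at most

$$
W_n^*+C\Lambda_n\int w_n^-\,d\omega+C\delta\frac{\Lambda_n}n+O(e^{-\kappa n}).
$$

The gradient of a smooth function vanishes almost everywhere on its zero set. Applying this twice gives $R_v=0$ almost everywhere on $\{v=0\}$. Hence $nw_n^-=(R_v-nv)^+$ is bounded and tends to zero almost everywhere, so $\int w_n^-d\omega=o(1/n)$. Since $\delta$ is arbitrary, the claim follows. ∎

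### C. Comparison with the NML code

For a string $y$ of length $b$, define

$$
Y(y)=\sqrt b\;V(\hat\theta(y);y)\,\mathbf 1_{\mathcal G}(y),\qquad
G=\sqrt b\,\bigl(P_b\partial^\beta\ell_\theta-\mathrm E_\theta\partial^\beta\ell_\theta\bigr)_{1\le|\beta|\le4}.
$$

Both $\sqrt b\,V^\perp(\theta;y)$ and $\sqrt b\,T(\theta;y)$ are linear functions of $G$. We write $O_*(\epsilon)$ for a variable whose $L^p$ norm under $p_\theta$ is $O(\epsilon)$ for every fixed $p<\infty$, uniformly for $\theta$ in compact subsets of $\Theta^\circ$.

**Lemma 4.** *As $b\to\infty$ with $b\le n$,*

$$
\begin{aligned}
\hat\theta(y)-\theta&=b^{-1/2}t_1(G)+O_*(1/b),\\
Y(y)&=\sqrt b\,V^\perp(\theta;y)+b^{-1/2}t_2(G)+O_*(1/b),\\
q_\theta(y)/p_\theta(y)&=1+\tfrac{b}{2n}T(\theta;y)+O_*(1/b),
\end{aligned}
$$

*where $t_1$ is linear and $t_2$ is quadratic, with coefficients smooth in $\theta\in\Theta$.*

Put $Z_n=\sqrt n\,V^\perp(\theta;x^n)$, so that $\mathrm E_\theta\|Z_n\|^2=\gamma^2(\theta)$. The next formula serves both halves of Theorem 1.

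**Proposition 2.** *For uniformly bounded measurable functions $g_n$ on $\mathcal X^n$,*

$$
\int g_nF_n\,dx^n=\Lambda_n\int\mathrm E_{q_\theta}[g_n]\,w_nz_n\,d\omega
-\frac{\Lambda_n}{4n}\int\mathrm E_\theta\bigl[g_n\|Z_n\|^2\bigr]v\,d\omega+o\Bigl(\frac{\Lambda_n}n\Bigr).
$$

*Proof.* Let $U=1-e^{-Q}$ on $\mathcal G$, and let $U=0$ elsewhere. We first show that

$$
\int\bigl|F_n-(1-U)\,m[w_n]\bigr|\,dx^n=o(\Lambda_n/n). \tag{9}
$$

Fix $\delta\le\delta_0$. By (7) and Lemma 2(c), the set $\{\hat\Delta\le\delta\}$ contributes at most $C\Lambda_n(\delta+n^{-1/2})/n$. On its complement the integrand is at most $C\Lambda_np_{\hat\theta}(x^n)e^{CP_nM}$. By Lemma 1, the complement contributes at most

$$
C\Lambda_ne^{-\kappa n}\sum_i\bigl(\mathrm E_{r_i}e^{CM/n}\bigr)^n,
$$

which is exponentially small. Since $\delta$ is arbitrary, (9) holds.

By (6) and Lemma 4 with $b=n$, we have $nU=\frac14\|Z_n\|^2+O_*(n^{-1/2})$ and $q_\theta(x^n)/p_\theta(x^n)=1+O_*(n^{-1/2})$. Therefore

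$$
n\,\mathrm E_{q_\theta}[g_nU]=\tfrac14\mathrm E_\theta\bigl[g_n\|Z_n\|^2\bigr]+O(n^{-1/2})
$$

uniformly on the support of $v$, which contains that of $w_n$. The claim follows from (9), Fubini's theorem and $w_nz_n=v+O(1/n)$. ∎

Taking $g_n=1$, we obtain

$$
S_n(v)=W_n^*-\frac{\Lambda_n}{4n}\int\gamma^2v\,d\omega+o(\Lambda_n/n). \tag{10}
$$

Since $W_n^*\sim\Lambda_n\int v\,d\omega$, Proposition 1 and (10) give the upper bound in Theorem 1.

## IV. Lower Bound for Arbitrary Enlargements

Suppose that $g_n\ge0$ and that $\mathrm E_qg_n\le1$ for every density $q$. Integrating (4) against $g_n$ gives

$$
B_n(v)\ge\int g_nF_n\,dx^n. \tag{11}
$$

In view of Proposition 2, we want $g_n$ to concentrate where $Z_n$ is small, while keeping $\mathrm E_{q_\theta}g_n=1-o(1/n)$.

### A. Labels with almost uniform distribution

Identify the symmetric matrices isometrically with $\mathbb R^d$, where $d=K(K+1)/2$. Let $\Sigma_\theta$ be the covariance of $V^\perp(\theta;X)$, which may be singular, and let $Z\sim N(0,\Sigma_\theta)$.

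A *labeling* is a list of $k\ge2$ smooth functions $h_1,\dots,h_k$ on $\Theta\times\mathbb R^d$ whose derivatives have at most polynomial growth, and which satisfy

$$
\sum_jh_j=1,\qquad \inf h_j>0,\qquad \mathrm E\,h_j(\theta,Z)=1/k\quad\text{for all }\theta .
$$

Draw a label $A$ with $\Pr(A=j\mid Z)=h_j(\theta,Z)$. The distortion of the labeling is

$$
\varepsilon_h(\theta)=\mathrm E\bigl\|Z-\mathrm E[Z\mid A]\bigr\|^2\le\gamma^2(\theta).
$$

**Lemma 5.** *There are labelings with $\sup_\theta\varepsilon_h(\theta)$ arbitrarily small.*

For a block $y$ of length $b$, the probabilities $h_j(\hat\theta(y),Y(y))$ have a bias of order $b^{-1/2}$. The next lemma removes it.

**Lemma 6.** *Fix a labeling, and let $b/n\to1/k$. There are continuous functions $c_j$ on $\Theta$, with $\sum_jc_j=0$, such that*

$$
\tilde h_j(y)=h_j(\hat\theta(y),Y(y))-b^{-1/2}c_j(\hat\theta(y))
$$

*satisfies $\mathrm E_{q_\theta}\tilde h_j=1/k+o(n^{-1/2})$ uniformly on compact subsets of $\Theta^\circ$. The $c_j$ vanish on any relatively open set of parameters on which all $h_j$ are identically $1/k$.*

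### B. Proof of Theorem 1

Fix a labeling and let $b=\lfloor n/k\rfloor$. Let $y_1,\dots,y_k$ be the first $k$ consecutive blocks of length $b$ in $x^n$. For large $n$, the $\tilde h_j(y)$ form a probability vector for every $y$. Define

$$
g_n(x^n)=\frac{k^k}{k!}\sum_{s}\prod_{i=1}^k\tilde h_{s(i)}(y_i),
$$

where $s$ runs over the permutations of $\{1,\dots,k\}$. The sum is the probability that independently drawn block labels are all different. Thus $0\le g_n\le k^k/k!$.

*Part I (expectation under i.i.d. densities).* For any density $q$, put $\pi_j=\mathrm E_q\tilde h_j$. The blocks are i.i.d. and $\sum_j\pi_j=1$. The inequality of arithmetic and geometric means gives

$$
\mathrm E_qg_n=\prod_{j=1}^k(k\pi_j)\le1 .
$$

For $q=q_\theta$, the numbers $k\pi_j-1$ are $o(n^{-1/2})$ by Lemma 6, and they sum to zero. Hence

$$
\mathrm E_{q_\theta}g_n=1-o(1/n) \tag{12}
$$

uniformly on the support of $v$.

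*Part II (concentration).* Fix $\theta\in\Theta^\circ$. Under $p_\theta$, the variables $\sqrt b\,V^\perp(\theta;y_i)$ converge jointly in law to independent copies $Z^{(1)},\dots,Z^{(k)}$ of $Z$. Their sum divided by $\sqrt k$ differs from $Z_n$ by a term tending to zero in probability. By Lemma 4,

$$
\tilde h_j(y_i)-h_j\bigl(\theta,\sqrt b\,V^\perp(\theta;y_i)\bigr)\to0
$$

in probability. The variables $g_n\|Z_n\|^2$ have bounded second moments. Using symmetry in the blocks, we obtain

$$
\lim_n\mathrm E_\theta\bigl[g_n\|Z_n\|^2\bigr]
=\mathrm E\Bigl[\prod_{j=1}^kk\,h_j(\theta,Z^{(j)})\cdot\frac1k\Bigl\|\sum_jZ^{(j)}\Bigr\|^2\Bigr].
$$

Under the product weight, the $Z^{(j)}$ are independent, and $Z^{(j)}$ has the law of $Z$ given $A=j$. Their means sum to $k\,\mathrm EZ=0$. The right side is therefore the average of their total variances, which is $\varepsilon_h(\theta)$.

*Part III (conclusion).* Proposition 2, (12) and dominated convergence give

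$$
\int g_nF_n\,dx^n=W_n^*-\frac{\Lambda_n}{4n}\int\varepsilon_hv\,d\omega+o(\Lambda_n/n).
$$

Subtracting (10), we obtain

$$
\int(g_n-1)F_n\,dx^n=\frac{\Lambda_n}{4n}\int(\gamma^2-\varepsilon_h)v\,d\omega+o(\Lambda_n/n). \tag{13}
$$

By (11), this is a lower bound on $B_n(v)-S_n(v)$. Lemma 5 makes $\varepsilon_h$ uniformly small, so the bound matches that of Section III. ∎

*Remark:* The lower bound uses only that $b/n\to1/k$ and that the $k$ blocks are i.i.d. under each component. It therefore also holds when the components are i.i.d. in blocks of a common length $o(n)$, with arbitrary dependence inside each block. One takes $b$ to be the largest multiple of that length not exceeding $n/k$.

### C. Note on the boundary

*Proof of Theorem 2.* Take $\chi,v\in C_c^\infty(\Theta^\circ)$ with values in $[0,1]$, such that $v=1$ on a neighborhood of the support of $\chi$. Replace a labeling from Lemma 5 by

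$$
1/k+\chi(\theta)\bigl(h_j(\theta,z)-1/k\bigr).
$$

This is again a labeling, and its distortion is unchanged where $\chi=1$. We call it $h$ and form $g_n$ from it.

By Lemma 6, $g_n=1$ unless some $\hat\theta(y_i)$ lies in the support of $\chi$. If in addition $v(\hat\theta(x^n))<1$, then $|\hat\theta(y_i)-\hat\theta(x^n)|$ is bounded away from zero. Lemma 2(a) then gives $\Delta(\hat\theta(x^n);y_i)>\delta$ for a fixed $\delta>0$.

Apply Lemma 1 to that block. Bound the likelihood of the other $n-b$ symbols by its maximum over $\Theta$, whose integral is $O(\Lambda_n)$ by Lemma 2(c). It follows that

$$
\int|g_n-1|\,\bigl(1-v(\hat\theta)\bigr)\,p_{\hat\theta}(x^n)\,dx^n
$$

is exponentially small. Hence (11) with weight 1, together with (13), yields

$$
B_n(1)-S_n(1)\ge\frac{\Lambda_n}{4n}\int_{\{\chi=1\}}(\gamma^2-\varepsilon_h)\,d\omega+o(\Lambda_n/n).
$$

Moreover, $S_n(1)\sim\Lambda_n\omega(\Theta)$ by (10) and Lemma 2(c) applied to thin boundary strips. Let $\{\chi=1\}$ exhaust $\Theta^\circ$, and let the distortion there tend to zero. ∎

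## V. Two-Part Codes from the Same Section

We now return to the problem of [14], in the convex case. The proof uses randomized rounding, a device also used for penalized likelihood by Chatterjee and Barron [3]. The resulting code is deterministic.

**Theorem 3.** *For each $a>0$ there are finite sets $\ddot{\mathcal P}_n$, with one density for each quantized parameter, such that*

$$
\log|\ddot{\mathcal P}_n|\le\frac K2\log n+\log\omega(\Theta)-K\log a+o(1),
$$

$$
\sup_{x^n}\ \min_{q\in\ddot{\mathcal P}_n}\log\frac{p_{\hat\theta}(x^n)}{q(x^n)}\le\frac{Ka^2}8+o(1).
$$

*Thus a fixed-length description of $q$ attains (2) for all strings, including those with $\hat\theta\in\partial\Theta$.*

*Proof.* Put $\epsilon_n=1/\log n$. Partition $\mathbb R^K$ into cubes of side $n^{-1/4}$. Call a cube *inner* if it lies in $\Theta^\circ$, and call the other cubes meeting $\Theta$ *boundary cubes*.

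For an inner cube $S$ with center $\theta_S$, put $J_S=J(\theta_S)$ and use the lattice $\theta_S+an^{-1/2}J_S^{-1/2}\mathbb Z^K$. For each vertex $\eta$ of a lattice cell meeting $S$, include the density

$$
\ddot p_\eta\propto p_\eta\exp\Bigl(\frac{a^2}{8n}T(\eta;\cdot)+\frac{\epsilon_n}nM\Bigr). \tag{14}
$$

For a boundary cube, use the lattice $\epsilon_nn^{-1/2}\mathbb Z^K$ and omit the term in $T$. Vertices belonging to different cubes are listed separately. All of them lie in $\Omega$ for large $n$. Since $\mathrm E_\eta T=0$, all log normalizers are $O(\epsilon_n/n)$.

By a Riemann sum, the inner cubes contribute $(1+o(1))a^{-K}n^{K/2}\omega(\Theta)$ vertices. The boundary cubes have total volume $O(n^{-1/4})$, so they contribute $O(n^{K/2-1/4}\epsilon_n^{-K})=o(n^{K/2})$ vertices. This proves the first inequality.

Given $x^n$, round each lattice coordinate of $\hat\theta$ up or down, independently and without bias. The resulting vertex $\eta$ has mean $\hat\theta$.

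In an inner cube, the covariance of $\eta$ is at most $a^2J_S^{-1}/(4n)$. Also, $\hat J(\hat\theta;x^n)$ is positive semidefinite, because $\hat\theta$ is an interior maximum. Taylor's theorem gives

$$
\begin{aligned}
n\,\mathrm E[L(\hat\theta)-L(\eta)]
&\le\frac{a^2}8\operatorname{Tr}\bigl(J_S^{-1}\hat J(\hat\theta;x^n)\bigr)+Cn^{-1/2}P_nM\\
&\le\frac{a^2}8\bigl(K+\mathrm E\,T(\eta;x^n)\bigr)+Cn^{-1/4}P_nM ,
\end{aligned}
$$

where $\mathrm E$ refers to the rounding. The tilt in (14) cancels the term in $T$ and, for large $n$, absorbs the term in $M$. Hence

$$
\mathrm E\log\frac{p_{\hat\theta}(x^n)}{\ddot p_\eta(x^n)}\le\frac{Ka^2}8+O(\epsilon_n).
$$

In a boundary cube, the linear Taylor term still has mean zero, so $n\,\mathrm E[L(\hat\theta)-L(\eta)]\le C\epsilon_n^2P_nM$. The tilt absorbs this as well. In both cases, some vertex does at least as well as the average. ∎

*Remark:* If $M$ is bounded, its term can be omitted from (14). At the best mesh $a=2$, (14) is then exactly the section (5).

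Theorem 3 gives the regret bound of [14], and hence the same risk bound through the theory of Barron and Cover [1], [14, Theorem 1]. It needs neither a separately assumed boundary code nor conditions on individual strings. In exchange, it uses the moment condition of Assumption 1 on a neighborhood of $\Theta$.

## VI. Proofs of Lemmas

*Proof of Lemma 1.* Assume $\delta\le1$, and put $B=\sup_\theta\mathrm E_\theta M$. Let $\mathcal F$ consist of $M$ and the functions $\pm\partial^\beta\ell_\eta$, where $1\le|\beta|\le5$ and $\eta$ ranges over a finite $\delta/(4B+2)$-net of $\Omega$.

If $\Delta(\theta;x^n)>\delta$, then $P_n\phi-\mathrm E_\theta\phi>\delta/2$ for some $\phi\in\mathcal F$. Indeed, if $\phi=M$ fails, the differences defining $\Delta$ are $(2B+1)$-Lipschitz in $\eta$, and a net point works.

For small $u>0$, take a finite $u^2$-net of $\Theta$. For each point $\theta'$ of this net and each $\phi\in\mathcal F$, define

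$$
r\propto p_{\theta'}\exp\bigl(u(\phi-\mathrm E_{\theta'}\phi)+u^2M\bigr).
$$

Since $|\phi|\le M$, the log normalizer is at most $Cu^2$, and $M$ has an exponential moment under $r$. If $|\theta-\theta'|\le u^2$, then $p_\theta\le p_{\theta'}e^{u^2M}$ and $|\mathrm E_\theta\phi-\mathrm E_{\theta'}\phi|\le Cu^2$. For the $\phi$ found above,

$$
\frac1n\log\frac{r(x^n)}{p_\theta(x^n)}\ge\frac{u\delta}2-Cu^2 ,
$$

which is positive for small $u$. ∎

*Proof of Lemma 2.* By Assumption 2 and compactness, the Kullback–Leibler divergence satisfies $D(p_\theta\|p_\eta)\ge2\kappa_0|\eta-\theta|^2$ for some $\kappa_0>0$. The function $\eta\mapsto L(\eta)+D(p_\theta\|p_\eta)$ has gradient $\nabla L(\theta)$ at $\theta$. Its first and second partial derivatives are bounded by $\Delta(\theta;x^n)$. If $\Delta(\theta;x^n)\le\delta_0\le2\kappa_0/K$, it follows that

$$
L(\eta)-L(\theta)\le\nabla L(\theta)\cdot(\eta-\theta)-\kappa_0|\eta-\theta|^2 .
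$$

Taking $\eta=\hat\theta$ gives (a). Taking $\theta=\hat\theta$, where the linear term is nonpositive for $\eta\in\Theta$, gives the second claim of (b). The first claim of (b) follows from the definition of $V$, after decreasing $\delta_0$.

On $\mathcal G$, the Hessian of $L$ is bounded on $\Omega$. Thus $nL(\eta)\ge nL(\hat\theta)-C$ on a half of the ball $|\eta-\hat\theta|\le n^{-1/2}$ where the linear term is nonnegative. If also $\hat\theta\in\Theta'$, then

$$
p_{\hat\theta}(x^n)\le C\Lambda_n\int_{\operatorname{dist}(\eta,\Theta')\le n^{-1/2}}p_\eta(x^n)\,d\eta .
$$

Integrating over $x^n$, and using Lemma 1 outside $\mathcal G$, proves (c). ∎

*Proof of Lemma 3.* In the convex case, let $2\rho$ be the distance from the support of $w$ to $\partial\Theta$. If $\hat\theta$ is within $\rho$ of $\partial\Theta$, the left side is exponentially small by Lemma 2(b), and the two main terms vanish. We may therefore assume that a ball of fixed radius around $\hat\theta$ lies in $\Theta$, so that $\nabla L(\hat\theta)=0$.

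Put $H(\theta)=w(\theta)|J(\theta)|^{1/2}e^{T(\theta;x^n)/2}$. On $\mathcal G$, the derivatives of $L$ of orders one to five are uniformly bounded, as are those of $H$ up to order three. Moreover, $\hat J=\hat J(\hat\theta;x^n)\succeq J(\hat\theta)/2$.

Substitute $\theta=\hat\theta+u/\sqrt n$. By Lemma 2(b), the region $|u|>\log n$ is negligible to every polynomial order. Elsewhere, expand $H$ to second order and $L$ to fourth order. The error in the integrand is

$$
O\bigl(n^{-3/2}(1+|u|)^9e^{-u^T\hat Ju/2}\bigr).
$$

The leading term integrates to $H(\hat\theta)|\hat J|^{-1/2}=w(\hat\theta)e^Q$. The term of order $n^{-1/2}$ is odd in $u$ and integrates to zero. The coefficient of $1/n$ is

$$
|\hat J|^{-1/2}\,\mathrm E\Bigl[\tfrac12u^T\nabla^2H\,u+(\nabla H\cdot u)L_3(u)+H\bigl(L_4(u)+\tfrac12L_3(u)^2\bigr)\Bigr],
$$

where $u\sim N(0,\hat J^{-1})$, $L_j$ is the Taylor term of degree $j$, and all derivatives are taken at $\hat\theta$.

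This expression is linear in $(w,\nabla w,\nabla^2w)(\hat\theta)$. Its coefficients are smooth functions of $\hat\theta$ and of the numbers $\partial^\beta L(\hat\theta)$ with $2\le|\beta|\le4$. Replace these numbers by the values of $\mathrm E_\theta\partial^\beta\ell_\theta$ at $\theta=\hat\theta$. This defines $R_w(\hat\theta)$ and changes the expression by $O(\hat\Delta)$. ∎

*Proof of Lemma 4.* By Assumption 1, $G=O_*(1)$. Fix a small $\delta>0$. By Lemma 1 and $p_\theta(y)\le p_{\hat\theta}(y)$, the event that $\Delta(\theta;y)>\delta$ or $y\notin\mathcal G$ has exponentially small probability. It may be ignored, because $\hat\theta-\theta$ and $Y/\sqrt b$ are bounded.

Outside this event, Lemma 2(a) shows that $\hat\theta$ is interior and that $t=\hat\theta-\theta$ satisfies $|t|\le C|G|/\sqrt b$. Let $G_1$ and $G_2$ be the gradient and Hessian parts of $G$. The equation $\nabla L(\hat\theta)=0$ becomes

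$$
Jt=b^{-1/2}G_1+b^{-1/2}G_2t+\tfrac12\mathrm E_\theta[\nabla^3\ell_\theta](t,t)+O_*(b^{-3/2}).
$$

One iteration expresses $t$ as $b^{-1/2}J^{-1}G_1$, plus $b^{-1}$ times a quadratic in $G$, plus $O_*(b^{-3/2})$. This proves the first formula.

Insert this expression in the second-order expansion of $V(\theta+t;y)$, whose remainder is $O(|t|^3)$. We obtain an expansion of $Y$ of the stated form, with leading term

$$
\sqrt b\,V(\theta;y)+\sum_i\mathrm E_\theta[\partial_iV]\,(J^{-1}G_1)_i .
$$

Differentiating $\mathrm E_\theta V=0$ gives $\mathrm E_\theta[\partial_iV]=-\mathrm E_\theta[V\partial_i\ell_\theta]$. Hence the leading term equals $\sqrt b\,V^\perp(\theta;y)$.

Finally, $q_\theta(y)/p_\theta(y)=\exp(\frac b{2n}T(\theta;y)-b\psi_n)$, where $b\psi_n=O(1/n)$ and $T(\theta;y)=O_*(b^{-1/2})$. Each fixed exponential moment of $|T(\theta;y)|$ is bounded for large $b$. The third formula follows from $|e^s-1-s|\le s^2e^{|s|}$. ∎

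*Proof of Lemma 5.* Cut each axis of $\mathbb R^d$ into $2^i$ intervals of equal standard normal probability. This gives $k=2^{id}$ boxes $D_j$ of probability $1/k$. Let $\mu_j$ be their Gaussian centroids. By martingale convergence, the mean squared quantization error $\tau_i$ tends to zero.

For $0<\sigma<1$, put $\Xi_\theta=(\Sigma_\theta+\sigma^2I)^{1/2}$. With $\zeta$ standard normal, define

$$
h_j(\theta,z)=\frac\sigma k+(1-\sigma)\Pr\bigl\{\Xi_\theta^{-1}(z+\sigma\zeta)\in D_j\bigr\}.
$$

The probability equals $|\Xi_\theta|\int_{D_j}\varphi_\sigma(\Xi_\theta u-z)\,du$, where $\varphi_\sigma$ is the $N(0,\sigma^2I)$ density. It is therefore smooth, with derivatives of polynomial growth. Since $\Xi_\theta^{-1}(Z+\sigma\zeta)$ is standard normal, $h$ is a labeling.

With probability $1-\sigma$ the label is the index of the box, and otherwise it is uniform and independent of $Z$. Estimating $Z$ by $\Xi_\theta\mu_A$ gives $\varepsilon_h(\theta)\le C(\sigma^2+\tau_i+\sigma)$, with $C$ independent of $\theta$, $i$ and $\sigma$. ∎

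*Proof of Lemma 6.* We use a one-term Edgeworth expansion for smooth functions (compare [9]). Let $\Gamma$ be centered Gaussian with the covariance of $G$. Let $\nu_\theta$ be the third moment tensor of one centered summand of $G$, before scaling. If $\phi$ is smooth with derivatives of polynomial growth, then

$$
\mathrm E_\theta\phi(G)=\mathrm E\phi(\Gamma)+\frac1{6\sqrt b}\bigl\langle\nu_\theta,\mathrm E\nabla^3\phi(\Gamma)\bigr\rangle+O(1/b). \tag{15}
$$

To see this, replace the summands by Gaussian ones, one at a time. Each replacement contributes $\frac16b^{-3/2}\langle\nu_\theta,\mathrm E\nabla^3\phi(G')\rangle+O(b^{-2})$, where $G'$ is the sum of the other terms. The same argument applied to $\nabla^3\phi$ gives $\mathrm E\nabla^3\phi(G')=\mathrm E\nabla^3\phi(\Gamma)+O(b^{-1/2})$. Summing proves (15). The error depends only on moment and derivative bounds, so lattice distributions and singular covariances are allowed.

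By Lemma 4, Taylor's theorem and $b/n\to1/k$,

$$
h_j(\hat\theta(y),Y(y))\frac{q_\theta(y)}{p_\theta(y)}
=h_j\bigl(\theta,\sqrt b\,V^\perp(\theta;y)\bigr)+b^{-1/2}\Psi_j(\theta,G)+o(b^{-1/2})
$$

in $L^1$, uniformly on compact subsets of $\Theta^\circ$. Here

$$
\Psi_j=\nabla_\theta h_j\cdot t_1(G)+\nabla_zh_j\cdot t_2(G)+\frac{h_j}{2k}\sqrt b\,T(\theta;y),
$$

with $h_j$ and its derivatives evaluated at $(\theta,\sqrt b\,V^\perp(\theta;y))$.

Both displayed terms are smooth functions of $G$. Applying (15) to them gives

$$
\mathrm E_{q_\theta}h_j(\hat\theta(y),Y(y))=\frac1k+\frac{c_j(\theta)}{\sqrt b}+o(b^{-1/2}),
$$

where $c_j(\theta)$ is $\mathrm E\Psi_j(\theta,\Gamma)$ plus the third-moment coefficient from the first term. These Gaussian expectations are continuous on $\Theta$.

Summing over $j$ shows that $\sum_jc_j=0$ on $\Theta^\circ$, and hence on $\Theta$. Where the $h_j$ are locally constant, only the last term of $\Psi_j$ remains. It has mean zero, so $c_j=0$ there. Finally, Lemma 4 and uniform continuity give $\mathrm E_{q_\theta}c_j(\hat\theta(y))=c_j(\theta)+o(1)$, which completes the proof. ∎

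## VII. Application to Mixture Families and the Circle Model

Let $f_0,\dots,f_K$ be linearly independent densities, and restrict $\mathcal X$ to the set where their sum is positive. As in [14], let

$$
p_\theta=\sum_{i=0}^K\theta_if_i,\qquad \theta_0=1-\sum_{i=1}^K\theta_i,\qquad
\Theta_\tau=\{\theta:\theta_i\ge\tau\text{ for }0\le i\le K\},
$$

where $0<\tau<1/(K+1)$. Take $\Theta=\Theta_\tau$ and $\Omega=\Theta_{\tau/2}$. Every $M_r$ is bounded, because $f_i/p_\theta\le2/\tau$. Linear independence gives Assumption 2. Hence all three theorems apply.

Let $s=J^{-1/2}\nabla\ell_\theta$ be the standardized score. For mixture families $V=ss^T-I$, so

$$
\gamma^2(\theta)=\mathrm E_\theta|s|^4-\sum_{i,j,l}\bigl(\mathrm E_\theta s_is_js_l\bigr)^2-K .
$$

This vanishes exactly when the span of $1,s_1,\dots,s_K$ is closed under multiplication, that is, when $s$ takes only $K+1$ values almost everywhere. The score determines, and is determined by, the ratios $f_0(x):\cdots:f_K(x)$. Thus the price is strictly positive unless these ratios take only $K+1$ values, in which case the model reduces to a multinomial one.

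For an example with ordinary regret, let $p_\theta$ be the normal density in the plane with identity covariance and mean $R(\cos\theta,\sin\theta)$. This is a periodic family with $\gamma=1/R$. The section (5) moves the means to the circle of radius $R+1/(2nR)$, and Theorem 1 gives

$$
\log B_n(1)-\log S_n(1)=\frac1{4nR^2}+o(1/n).
$$

The constant can be checked directly when $R=1$. Up to an exponentially small error, $S_n(1)=\sqrt{2\pi n}$. Suppose that the sample mean has length $r$ near 1. The expansion of the Bessel function $I_0$ shows that the uniform mixture on the enlarged circle, divided by the maximized likelihood, is

$$
\frac{e^{(r-1)/2}}{\sqrt{2\pi nr}}\Bigl(1-\frac1{4n}+O\Bigl(\frac{|r-1|}n+\frac1{n^2}\Bigr)\Bigr).
$$

Its minimum near $r=1$ corresponds to an excess regret of $1/(4n)+o(1/n)$.

## VIII. Concluding Remarks

We have determined how much of the effect of curvature survives model enlargement. One section of the fiber bundle, with components of negligible weight for atypical strings, reduces the excess regret of Bayes codes to $\overline{\gamma^2}/(4n)+o(1/n)$. No collection of i.i.d. densities gives a smaller constant. The same section removes the fiber coordinate from two-part codes.

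For a convex parameter set with ordinary regret we have proved only the lower bound, and the boundary may contribute a larger term. Determining that term, and extending Theorem 1 to Markov models, are left for future work.
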